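# TRANSFORMATIONS OF SERIES CLASSES UNDER STRONG MIXING: A COUNTEREXAMPLE AND A SMOOTHNESS THRESHOLD FOR STOCHASTIC EQUICONTINUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For m-dependent data, the entropy conditions that Andrews (1990) uses for stochastic equicontinuity survive sums, products, inverses, maxima, minima, and absolute values. For strong mixing data, he treats infinite dimensional classes by series expansions in bounded functions. This paper asks which transformations preserve the stochastic equicontinuity of all such series classes.

Sums, products, and analytic transformations do so whenever the mixing numbers are summable. Absolute values, maxima, and minima do not. They can fail for a strictly stationary sequence with mixing numbers of order $\exp(-cs^b)$, for any $0<b<1/3$. At any polynomial mixing rate, they can slow the uniform law of large numbers to a logarithmic speed.

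At the mixing rate $\exp(-cs^b)$, the critical Hölder order for a transformation is exactly $1/(2b)$ when $0<b\le1/8$. It lies between $1/(2b)$ and $1/(2b)+1$ for every $0<b<1$. A continuous transformation works at all of these rates if and only if it is infinitely differentiable.

*Keywords:* Contraction principle, empirical process, maximal correlation, series expansion, stochastic equicontinuity, strong mixing.

## 1. INTRODUCTION

This paper examines a limit of the methods in Andrews (1990), referred to below as ASEM:II. There, stochastic equicontinuity is verified by assembling complicated classes of functions from simple ones. Theorems II.3 and II.6 of ASEM:II list the permitted operations. They serve limit theorems for m-dependent random variables (rv's). For strong mixing rv's, Section 5 of ASEM:II uses series expansions, and Theorem II.9 adds one rule for products. One would like to have the whole list in that setting. Absolute values, for example, arise in least absolute deviations criteria. We show that the list does not carry over to general series classes, and we measure how smooth a transformation must be.

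For iid rv's, Lipschitz transformations of bounded Donsker classes are Donsker (van der Vaart and Wellner (1996, Thm. 2.10.6)). For dependent rv's, the series method and related methods are developed by Andrews (1991), Hansen (1996), and Rio (2017, Ch. 8). Bracketing results are given by Doukhan, Massart, and Rio (1995) under absolute regularity, and by Andrews and Pollard (1994) and Ben Hariz (2005) under strong mixing. The recent preprint arXiv:2612.26461 treats geometric strong mixing. These works give sufficient conditions. We know of no earlier failure of the Lipschitz rule for series classes under strong mixing, and of no smoothness threshold to replace it.

There are three sets of results. The first shows that analytic operations are harmless under summable mixing. It adapts the classical Wiener–Lévy argument. The general question is a probabilistic analogue of the problem of operating functions studied by Helson, Kahane, Katznelson, and Rudin (1959).

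The second gives the counterexamples. We construct a stationary sequence of binary vectors that mixes rapidly, uniformly in the dimension, but stays in a random hyperplane for a long time. Linear statistics do not detect the hyperplane. Nonsmooth functions of them do.

The third gives dimension-free maximal inequalities. At the mixing rate $\exp(-cs^b)$ with $b\le1/8$, their exponent matches the counterexamples. For $1/8<b<1$, a gap of one derivative remains.

Sections 2–4 present these results in turn, and an Appendix contains the proofs. Unspecified limits are as $T\to\infty$. The letters $c$ and $C$ denote positive finite constants that may change from line to line.

## 2. SERIES CLASSES AND ANALYTIC TRANSFORMATIONS

Let $\{W_{Tt}:t\le T,\ T\ge1\}$ be a triangular array of rv's, with $W_{Tt}$ shortened to $W_t$. Consider the two $\sigma$-fields generated, within a row, by the rv's dated at most $t$ and by those dated at least $t+s$. Let $\alpha(s)$ and $\rho(s)$ be the suprema over $t$ and $T$ of their strong mixing number and of their maximal correlation. One has $\alpha(s)\le\rho(s)$. We use two families of mixing conditions.

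**ASSUMPTION P($\beta$):** $\alpha(s)=O(s^{-\beta})$, where $\beta>1$.

**ASSUMPTION S($b$):** $\alpha(s)\le C\exp(-cs^b)$ for some $c$ and $C$, where $0<b<1$.

The following classes are the ones behind equations (5.1)–(5.3) of ASEM:II.

**DEFINITION:** A class $\mathcal M=\{m(\cdot,\tau):\tau\in\mathcal T\}$ is a *series class* if
$$m(w,\tau)=\sum_{j\ge1}c_j(\tau)h_j(w),\qquad \sup_\tau\sum_j c_j(\tau)^2/v_j<\infty, \tag{2.1}$$
where the $h_j$ are real measurable functions bounded by one and the $v_j$ are positive and summable.

We give $\mathcal T$ the pseudo-metric $\rho_{\mathcal T}(\tau_1,\tau_2)=[\sum_j(c_j(\tau_1)-c_j(\tau_2))^2]^{1/2}$. It is totally bounded, since $v_j\to0$. For a continuous function $\phi$, put
$$\nu_T^\phi(\tau)=T^{-1/2}\sum_{t=1}^T\big[\phi(m(W_t,\tau))-E\phi(m(W_t,\tau))\big].$$
This process is *stochastically equicontinuous* if, for each sequence $\delta_T\to0$, its largest increment over pairs at distance at most $\delta_T$ is $o_p(1)$.

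**DEFINITION:** A continuous $\phi:\mathbb R\to\mathbb R$ *operates* under a mixing assumption if $\nu_T^\phi$ is stochastically equicontinuous for every series class and every array that satisfies the assumption.

Under summable mixing, $\nu_T^\phi(\tau)=O_p(1)$ for each $\tau$. Stochastic equicontinuity for any totally bounded pseudo-metric then implies $\sup_\tau|\nu_T^\phi(\tau)|=O_p(1)$. Our counterexamples violate this consequence, so they do not depend on the choice of $\rho_{\mathcal T}$.

**THEOREM 1:** *Sums and products of series classes are series classes. If $\mathcal M$ is a series class, $\sum_s\alpha(s)<\infty$, and $\phi$ is real analytic near the closure of the range of $m$, then $\nu_T^\phi$ is stochastically equicontinuous.*

**COMMENT:** The theorem covers reciprocals of classes that are bounded away from zero. The operations of Theorem II.3 that remain in question are the absolute value, the maximum, and the minimum.

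## 3. COUNTEREXAMPLES VIA RANDOM FLAGS

Let $\mathbb F_2$ be the field with two elements, and let $n=6d$ for an integer $d\ge2$. A *flag* is a chain of subspaces
$$\{0\}=F_0\subset F_1\subset\dots\subset F_d=\mathbb F_2^n,\qquad \dim F_j=6j.$$
Fix rates $\mu_1\ge\mu_2\ge\dots>0$. Each level $j=1,\dots,d-1$ has an independent Poisson clock of rate $\mu_j$. When it rings, $F_j$ is redrawn uniformly from the subspaces of dimension $6j$ between $F_{j-1}$ and $F_{j+1}$. Let $F(t)$, $t\in\mathbb R$, be the stationary chain, whose marginal law is uniform. At each integer $t$, draw $Z_t$ uniformly from $F_1(t)\setminus\{0\}$, using fresh randomness. Only $Z_t$ is observed.

**THEOREM 2:** *(a) Let $0<b<1$ and $\mu_j=j^{1-1/b}$. There are constants $c,C$, depending only on $b$, such that $\{Z_t\}$ satisfies $\rho(s)\le C\exp(-cs^b)$ for every $n$. If $n=n_T\ge CT^b$, then $Z_1,\dots,Z_T$ lie in a proper subspace with probability $\to1$.*

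*(b) Let $\beta>1$ and $\mu_j=\exp(-\eta\sqrt j)$, where $\eta=\eta(\beta)>0$ is small enough. The same conclusions hold with $\rho(s)\le Cs^{-\beta}$ and $n_T\ge C(\log T)^2$, where $C$ depends only on $\beta$.*

**COMMENT:** The hidden chain mixes slowly, because its upper levels are seldom redrawn. But information about an upper level reaches the observer only through all the levels below it. By the time it arrives, that level has been redrawn many times.

Now run independent copies $\{Z_t^n\}$ for $n\in D=\{12,24,48,\dots\}$, and put $W_t=(Z_t^n:n\in D)$. This sequence is strictly stationary, and each $W_t$ can be coded as a point of $[0,1]$. The maximal correlation for a family of independent pairs is the supremum of the individual ones (Witsenhausen (1975); countable families follow by $L^2$ approximation). Hence $\{W_t\}$ obeys the mixing bounds of Theorem 2.

Fix $R\ge1$. Let $\tau=(n,a,y,h)$ range over $n\in D$, $a\in\mathbb F_2^n$, $|y|\le R$, and $0\le h\le1/(n\log n)$. Define
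$$m(W_t,\tau)=y+h\sum_{i:\,a_i=1}(-1)^{Z^n_{ti}}. \tag{3.1}$$
This is a series class. To see it, give weight one to the constant function and weight $1/(n\log^2n)$ to each sign from copy $n$. The weights are summable, and the supremum in (2.1) is at most $R^2+1$.

**THEOREM 3:** *Consider the class (3.1).*

*(a) Let $\phi(y)=|y|$, and use the rates of Theorem 2(a) with $b<1/3$. Then, with probability $\to1$,*
$$\sup_\tau|\nu_T^\phi(\tau)|\ge cT^{(1-3b)/2}/\log T.$$

*(b) Let $\phi(y)=|y|$, and use the rates of Theorem 2(b). Then, with probability $\to1$,*
$$T^{-1/2}\sup_\tau|\nu_T^\phi(\tau)|\ge c/[(\log T)^3\log\log T].$$

*(c) Use the rates of Theorem 2(a), and let $\phi$ be continuous. Suppose that, for some $\chi\in C_c^\infty(\mathbb R)$ and some $0<r<1/(2b)$, the Fourier transform of $\chi\phi$ satisfies $\limsup_{u\to\infty}u^r|\widehat{\chi\phi}(u)|>0$. Then, for $R$ large enough, $\sup_\tau|\nu_T^\phi(\tau)|\to\infty$ in probability along a subsequence.*

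**COMMENTS:** 1. Since $m\vee0=(m+|m|)/2$ and $m\wedge0=(m-|m|)/2$, parts (a) and (b) apply also to maxima and minima. No polynomial mixing condition restores any of the three operations.

2. For iid rv's with the same marginal law, the class $|\mathcal M|$ is Donsker. The failure is caused by the dependence.

3. The proof uses the fact, familiar in learning theory, that a parity is a rapidly oscillating function of a linear statistic.

4. The class (3.1) is not a Sobolev ball. We do not decide whether absolute values preserve stochastic equicontinuity for the particular series classes in Theorem II.7 of ASEM:II.

## 4. STOCHASTIC EQUICONTINUITY VIA GAUSSIAN PERTURBATION

We first bound the contribution of a single frequency band of $\phi$. Let $X_1,\dots,X_T$ take values in the unit ball of $\mathbb R^p$ and have mixing numbers at most $\alpha(s)$. Let $\psi:\mathbb R\to\mathbb R$ satisfy $\sup|\psi^{(k)}|\le1$ for all $k\ge0$. For $u\ge1$, define
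$$\Gamma_T(u)=E\sup_{\|\xi\|\le u}\Big|\sum_{t=1}^T[\psi(\xi'X_t)-E\psi(\xi'X_t)]\Big|.$$
Put $\gamma(b)=1/(2b)$ if $b\le1/8$, and $\gamma(b)=1/(2b)+1$ otherwise.

**THEOREM 4:** *The following bounds hold with constants that do not depend on $p$, $\psi$, $u$, $s$, or $T$.*

*(a) If $\sum_s\alpha(s)<\infty$, then for each integer $s\ge1$,*
$$\Gamma_T(u)\le C\big(u\sqrt T+u^2s+Te^{Cu}\alpha(s)^{1/2}\big).$$

*(b) Under Assumption S($b$), $\Gamma_T(u)\le Cu^\gamma\sqrt T$ for each fixed $\gamma>\gamma(b)$.*

**COMMENT:** Part (a) combines two known devices. One is the Gaussian perturbation of the parameter used in PAC-Bayes bounds, as in Catoni and Giulini (2017). The other embeds a function of an inner product in a Hilbert space at exponential cost, as in Shalev-Shwartz, Shamir, and Sridharan (2011). The sharp exponent for $b\le1/8$ needs more. We show that the predictable part of a block is an analytic function of $\xi$, so it cannot be large on only a tiny set. This permits successively larger perturbations over a hierarchy of blocks.

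Let $C^r$ denote the functions on $\mathbb R$ that are locally Hölder of order $r$. For integer $r$, we take this to mean that the derivative of order $r-1$ is locally Lipschitz.

**THEOREM 5:** *(a) Under Assumption S($b$), every $\phi\in C^r$ operates if $r>\gamma(b)$. If $0<r<1/(2b)$, some $\phi\in C^r$ does not operate. In particular, the critical order is $1/(2b)$ when $b\le1/8$.*

*(b) A continuous $\phi$ operates under S($b$) for every $b\in(0,1)$ if and only if it is infinitely differentiable.*

*(c) Under Assumption P($\beta$), $T^{-1/2}\sup_\tau|\nu_T^\phi(\tau)|=O_p(1/\log T)$ for every series class and every locally Lipschitz $\phi$.*

**COMMENTS:** 1. The positive statements hold for heterogeneous arrays. The negative ones hold already for stationary sequences whose maximal correlations decay at the stated rate.

2. By Theorems 3(b) and 5(c), the worst-case uniform rate for absolute values under P($\beta$) is logarithmic, however large $\beta$ is. We do not determine the power of the logarithm.

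3. Under P($\beta$), analyticity is sufficient for $\phi$ to operate and infinite differentiability is necessary. The exact condition is left open. So are the critical order for $1/8<b<1$ and the case of the absolute value for $b\ge1/3$.

## APPENDIX

A series class is separable in the supremum norm, so the suprema of $\nu_T^\phi$ are measurable.

**PROOF OF THEOREM 1:** For a function $f(w,\tau)$, define
$$\|f\|_S=\inf\Big(\sup_\tau\sum_j|a_j(\tau)|^2\Big)^{1/2}\Big(\sum_j\sup_w|g_j(w)|^2\Big)^{1/2}.$$
The infimum is over expansions $f=\sum_ja_j(\tau)g_j(w)$, possibly complex, with $a_j$ uniformly continuous and $g_j$ measurable. Rescale each expansion so that its two factors are equal. Concatenating expansions then shows that $\|\cdot\|_S$ is countably subadditive, and multiplying them out shows that it is submultiplicative. The same two operations prove the first assertion.

If $\|f\|_S<\infty$, the empirical process of $f$ is stochastically equicontinuous, by the argument of (5.2) in ASEM:II. Indeed, the normalized sum of $g_j(W_t)$ has variance at most $C\sup|g_j|^2$. By Cauchy–Schwarz, the terms with $j>J$ contribute a supremum whose second moment is at most $C\sum_{j>J}\sup|g_j|^2$. The first $J$ terms are uniformly continuous functions times $O_p(1)$ rv's.

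It remains to show that $\|\phi(m)\|_S<\infty$. On a compact neighborhood of the closed range of $m$, we have $|\phi^{(k)}|\le k!A^{k+1}$ for some $A$. Let $\chi$ be a smooth cutoff supported there and equal to one near that range. Write $m=m_1+m_2$, where $m_1$ consists of the first $J$ terms of (2.1). For large $J$, we have $\|m_2\|_S\le1/(2A)$ and
$$\phi(m)=\sum_{k\ge0}(\chi\phi^{(k)})(m_1)\,m_2^k/k!.$$
View $(\chi\phi^{(k)})(m_1)/k!$ as a function of $(c_1,\dots,c_J)$. Its derivatives up to order $J+1$ are at most $C(k+1)^{J+1}A^k$, uniformly in $w$. Multiply by a cutoff in these $J$ variables and expand in a Fourier series. The resulting coefficient bounds are summable, so the $S$-norm of this factor is also at most $C(k+1)^{J+1}A^k$. The displayed series therefore converges in $S$-norm. ∎

Theorem 2 rests on the next lemma.

**LEMMA A-1:** *Let $0\le\ell_1\le1$ and $\ell_j\le\ell_{j+1}\le\ell_j+1$. Suppose $K\ge1$ and $\mu_i\le K\mu_j$ whenever $1\le i<j\le i+1+\ell_j$. Put $\theta=8K/(8K+1)$. Then, for all $n$, $s$, and $N\ge1$, the sequence $\{Z_t\}$ satisfies*
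$$\rho(s)^2\le3e^{-\mu_Ns/2}\sum_{j\ge1}\theta^{\ell_j}+3\sum_{j>N}\theta^{\ell_j}.$$

**PROOF OF THEOREM 2:** For the mixing bound in (a), apply the lemma with $\ell_j=j/2$, $K=4^{1/b}$, and $N=\lceil s^b\rceil$. For (b), take $\eta\le1$, $\ell_j=\sqrt j$, $K=e^2$, and, for large $s$, $N=\lfloor(\log s/(2\eta))^2\rfloor$. Then $\mu_Ns\ge\sqrt s$, and the second sum is at most $C\theta^{\sqrt N/2}$. Since $\theta$ does not depend on $\eta$, this is $O(s^{-2\beta})$ for small $\eta$.

Next, start a counter at level 1 at time 1. Raise it by one whenever the clock at its current level rings. By induction, all vectors observed since time 1 lie in the current subspace at the level of the counter. Let $\Omega_T$ be the event that the counter is below $d$ at time $T$. This event depends only on the clocks. On it, $Z_1,\dots,Z_T\in F_{d-1}(T)$.

The time needed to reach $d$ is a sum of independent exponentials with means $1/\mu_j$, $j<d$. In case (a), its mean is at least $cd^{1/b}$ and its variance is at most $Cd^{2/b-1}$. In case (b), $P(\Omega_T^c)\le T\mu_{d-1}$. In both cases, $P(\Omega_T)\to1$ under the stated condition on $n$. ∎

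**PROOF OF LEMMA A-1:** *Step 1: one update.* Write $[i]=2^i-1$. The Grassmann graph on the $k$-dimensional subspaces of $\mathbb F_2^q$ has eigenvalues $2^{i+1}[k-i][q-k-i]-[i]$, for $0\le i\le\min(k,q-k)$ (Brouwer, Cohen, and Neumaier (1989, Thm. 9.3.3)). Let $A$ be its adjacency matrix. The walk that moves up one dimension and back down has matrix $(A+[q-k]I)/([k+1][q-k])$. Its second eigenvalue is
$$\frac{2[k][q-k-1]}{[k+1][q-k]}\le\frac12.$$
So a uniform nested pair of subspaces with dimension gap one has maximal correlation at most $2^{-1/2}$. By composition, a pair with gap six has maximal correlation at most $1/8$.

We use a martingale decomposition like the one in Nachtergaele's (1996) method for spectral gaps. On $L^2$ of the uniform law on flags, let $P_j$ be conditional expectation given all levels except $j$. Let $\Pi_j$ be conditional expectation given $F_{j+1},\dots,F_d$, for $0\le j<d$. Put $\Delta_j=\Pi_{j-1}-\Pi_j$ and $\Delta_0=0$. A mean zero function $f$ equals $\sum_j\Delta_jf$.

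The projection $P_j$ commutes with $\Pi_i$ unless $i=j-1$. For $i\ge j$ the ranges are nested, and for $i\le j-2$ neither redraw reads a level changed by the other. Thus $P_j$ commutes with $\Delta_{j-1}+\Delta_j$ and with each remaining $\Delta_i$. The correlation bound above, applied to $F_{j-1}\subset F_j$ inside $F_{j+1}$, gives $\|P_j\Delta_j\|=\|\Delta_jP_j\|\le1/8$.

Write $e_i=\|\Delta_if\|$ and $e_i'=\|\Delta_iP_jf\|$. Since $P_j^2=P_j$, we obtain
$$e_{j-1}'\le e_{j-1}+\tfrac18e_j,\qquad e_j'\le\tfrac18e_{j-1}+\tfrac1{64}e_j,\qquad e_i'\le e_i\ \text{ otherwise}. \tag{A.1}$$

*Step 2: reordering the updates.* Put $J_t=0$ for $0\le t<s$ and $J_s=1$. After time $s$, raise $J_t$ by one whenever the clock at level $J_t$ rings, until $J_t=d-1$. Call an update at time $t>0$ *early* if its level exceeds $J_{t-}$, and *late* otherwise. There are finitely many early updates almost surely.

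An early update is at least two levels above every late update that precedes it. Attach independent randomness to each update. All early updates can then be performed first, without changing the value written by any update. Let $G$ be the flag that they produce. Every update of level 1 after time $s$ is late. Hence, given the clocks, $(Z_t:t\ge s)$ is a function of $G$ and of independent randomness.

Let $U$ and $V$ be functions of $(Z_t:t\le0)$ and $(Z_t:t\ge s)$, each with mean zero and variance one. Put $f_0=E(U\mid F(0))$. Obtain $f_t$ by applying $P_j$ at each early update of level $j$ up to time $t$. The conditional mean of $U$, given $G$ and the clocks after time zero, is $f_\infty(G)$. Since $\|f_\infty\|\le1$,
$$(EUV)^2\le E\|f_\infty\|^2\le E\|f_\infty\|. \tag{A.2}$$

*Step 3: a supermartingale.* Let $e_j=\|\Delta_jf_t\|$ and $\Phi_t=\sum_j\omega_je_j$, where, with $J=J_t$,
$$\omega_j=\theta^{\min(j-J,\ \ell_j)}\quad(j\ge J),\qquad \omega_j=1/2\quad(j<J).$$
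For $j>J$ and $j\ge2$, we have $\omega_j\le\omega_{j-1}\le\frac98\omega_j$.

A rise of the counter occurs at rate $\mu_J$. It lowers $\omega_J$ from $1$ to $1/2$. It multiplies a weight $\omega_j$ with $j>J$ by at most $1+1/(8K)$. It changes that weight only if $j<J+1+\ell_j$, in which case $\mu_J\le K\mu_j$.

Now use (A.1) to bound the drift of $\Phi_t$. For $j>J$, the coefficient of $\mu_j\omega_je_j$ is at most
$$\Big(-1+\frac1{64}+\frac9{64}\Big)+\frac18+\frac18<-\frac12.$$
The three contributions come from an update at $j$, an update at $j+1$, and a rise of the counter. For $j=J$ with $1\le J<d-1$, the coefficient is at most $-1/2+1/8$. Lower levels make no positive contribution. So $\Phi_t$ is a bounded supermartingale after time $s$.

Before time $s$, $\omega_j=\theta^{\ell_j}$. Since $e_j\le1$, the drift is then at most $-\frac12\mu_N(\Phi_t-\sum_{j>N}\theta^{\ell_j})$. Therefore
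$$E\Phi_{s-}\le e^{-\mu_Ns/2}\sum_j\theta^{\ell_j}+\sum_{j>N}\theta^{\ell_j}.$$
At time $s$ the weights grow by a factor of at most $9/8$. Eventually all weights are at least $1/2$, so $\|f_\infty\|\le2\Phi_\infty$. The lemma follows from (A.2). ∎

**PROOF OF THEOREM 3:** Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, and put $\Sigma_k=\varepsilon_1+\dots+\varepsilon_k$. Define
$$D_{k,h}\phi(y)=E[\varepsilon_1\cdots\varepsilon_k\,\phi(y+h\Sigma_k)],\qquad \delta_n=\min_{2\le k\le n}\max_{y,h}|D_{k,h}\phi(y)|,$$
where $y$ and $h$ range as in (3.1). We claim that, if $n=n_T\in D$ is as in Theorem 2, then
$$\sup_\tau|\nu_T^\phi(\tau)|\ge\sqrt T\,\delta_n-O_p(1). \tag{A.3}$$

Draw $a$ uniformly from the nonzero linear functionals that vanish on $F_{d-1}(T)$, and identify it with a vector. Given the clocks, the construction is invariant under all invertible linear maps. So $a$ is uniform on the nonzero vectors, and its number $k$ of ones is at least two with probability $\to1$. Choose a maximizing pair $(y,h)$ as a function of $k$. Let $G_a(Z_t^n)=\phi(m(W_t,(n,a,y,h)))$. The functions $G_a$ are uniformly bounded.

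On $\Omega_T$, given the clocks and $a$, the law of $(Z_1^n,\dots,Z_T^n)$ is invariant under all automorphisms of $\ker a$. These act transitively on ordered pairs of distinct nonzero vectors. Thus each $Z_t^n$ is uniform on $\ker a\setminus\{0\}$. Two of them, given that they differ, form a sample without replacement, which has nonpositive covariance. If $\bar G_a$ is the average of $G_a$ over $\ker a\setminus\{0\}$, then
$$E\Big[1_{\Omega_T}\Big(\sum_t(G_a(Z_t^n)-\bar G_a)\Big)^2\Big]\le C\sum_{s,t\le T}P(Z_s^n=Z_t^n)\le CT.$$
The last step uses $2^n\ge T$ and $P(Z_s^n=Z_t^n)\le(2^n-1)^{-1}+\rho(|t-s|)$. The latter follows by summing covariance bounds for the indicators of single points.

The average of $G_a$ over $\ker a$, minus its average over $\mathbb F_2^n$, equals $2^{-n}\sum_z(-1)^{a'z}G_a(z)=D_{k,h}\phi(y)$. Deleting the zero vector changes each average by $O(2^{-n})$. This proves (A.3).

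For parts (a) and (b), take $h=1/(n\log n)$. The function $D_{2,h}|\cdot|$ equals $h$ at zero and vanishes at the other points of $2h\mathbb Z$. Take $y=0$ for even $k$ and $y=h$ for odd $k$. Since $D_{k,h}=D_{k-2,h}D_{2,h}$,
$$|D_{k,h}\phi(y)|=hP(y+h\Sigma_{k-2}=0)\ge c/(n^{3/2}\log n).$$
Apply (A.3) with $n$ of order $T^b$ or $(\log T)^2$, respectively.

For part (c), choose $R$ so that $\chi$ is supported in $[1-R,R-1]$. Let $u\ge2n\log n$, $h=\pi/(2u)$, and $2\le k\le n$. Then $\varepsilon_1\cdots\varepsilon_k=i^ke^{-iuh\Sigma_k}$. Define $Af(y)=Ef(y-h\Sigma_k)$, fix an integer $N>r$, and put $\chi^*=\sum_{j=0}^{N-1}(I-A)^j\chi$. A change of variables gives
$$\int\chi^*(y)e^{-iuy}D_{k,h}\phi(y)\,dy=i^k\int[\chi-(I-A)^N\chi](y)\,e^{-iuy}\phi(y)\,dy.$$
For large $n$, both integrands are supported in $[-R,R]$. By Taylor's theorem, $\sup|(I-A)f|\le n^{-1}\sup|f''|$. It follows that $|\widehat{\chi\phi}(u)|\le C(\delta_n+n^{-N})$.

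Let $u\to\infty$ along a sequence on which $|\widehat{\chi\phi}(u)|\ge cu^{-r}$. Take the largest $n\in D$ with $2n\log n\le u$, and let $T=\lfloor(n/C)^{1/b}\rfloor$ with $C$ from Theorem 2(a). Then $\sqrt T\delta_n\ge cn^{1/(2b)}(n\log n)^{-r}\to\infty$. ∎

Theorem 4 needs some notation. For a tensor of order $k$, let $\|\cdot\|_*$ be the projective norm. Its unit ball is the convex hull of the tensors $\pm x_1\otimes\dots\otimes x_k$ with $\|x_i\|\le1$, and it dominates the Euclidean norm. For $R\ge1$, let $\mathcal E(R)$ consist of the smooth real functions $f$ on $\mathbb R^p$ with
$$\|\nabla^kf(\zeta)\|_*\le R^{k+1}\quad\text{for all }\zeta\text{ and all }k\ge0.$$
Such functions extend to entire functions. The set $\mathcal E(R)$ is closed under averaging. By Leibniz's rule, differences and products of its members lie in $\mathcal E(2R^2)$.

Conditional expectations of random functions are taken with regular conditional distributions. The symbols $E_*$ and $P_*$ integrate over auxiliary rv's that are independent of the data. The letter $g$, with or without a subscript, denotes an auxiliary standard normal vector.

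**LEMMA A-2:** *(a) Let $f$ be a random member of $\mathcal E(R)$. Let $\alpha$ be the strong mixing number between $f$ and a $\sigma$-field $\mathcal F$. For each fixed $\zeta$ and $u\ge0$,*
$$E\sup_{\|\xi\|\le u}\big|E(f(\zeta+\xi)\mid\mathcal F)-Ef(\zeta+\xi)\big|^2\le CR^2e^{2Ru}\alpha.$$

*(b) Let $H$ be a jointly measurable random function with $Ee^{H(\zeta)}\le2$ for every $\zeta$. Let $\zeta_*=\zeta^0+\sigma g$, where $(\zeta^0,\sigma)$ is auxiliary and independent of $g$, and $\sigma^2\ge\lambda>0$. Then*
$$E\sup_{\|\xi\|\le u}E_*H^+(\xi+\zeta_*)\le u^2/(2\lambda)+\log3.$$

*(c) There are an auxiliary rv $\vartheta\in[1,2]$, independent of $g$ and with a fixed law, and constants $\kappa=\kappa(R)$ with the following property. If $f\in\mathcal E(R)$, $\lambda\ge1$, and $|f(\zeta)|\ge e^{-\lambda}$, then*
$$P_*\big(|f(\zeta+\vartheta\sqrt\lambda\,g)|>e^{-\kappa\lambda}\big)\ge1/2.$$

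**PROOF OF THEOREM 4:** For $0\le v\le1$, put $\psi_v=\sum_k(-v/2)^k\psi^{(2k)}/k!$. This function and all its derivatives are bounded by $e^{1/2}$. Convolving it with the $N(0,v)$ law returns $\psi$. Let $Y_t(\zeta)$ be $\psi_{\|X_t\|^2}(\zeta'X_t)$ minus its mean. Then $Y_t\in\mathcal E(4)$, and
$$\Gamma_T(u)=E\sup_{\|\xi\|\le u}\Big|E_*\sum_tY_t(\xi+g)\Big|.$$
We may lengthen the sample by appending constant $X_t$, for which $Y_t=0$.

*Part (a).* Since $\Gamma_T(u)\le2T$, we may assume $s\le T$. Divide the sample into blocks $B$ of length $s$, and let $V_B=\sum_{t\in B}Y_t$. Then $|V_B|\le4s$, and $EV_B(\zeta)^2\le Cs$ for every $\zeta$.

Treat odd and even blocks separately. Let $E_B$ condition on the earlier blocks of the same parity. For $|q|\le1/(4s)$, put
$$H=\sum_B\big(qV_B-qE_BV_B-q^2E_BV_B^2\big).$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning gives $Ee^{H(\zeta)}\le1$. Apply Lemma A-2(b) to $H$, and Lemma A-2(a) to $V_B/s$ and $V_B^2/s^2$. Using both signs of $q$, we get
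$$\Gamma_T(u)\le C\big(u^2/|q|+|q|T+Te^{Cu}\alpha(s)^{1/2}\big).$$
Take $|q|=\min(u/\sqrt T,\,1/(4s))$.

*Part (b), general $b$.* Fix $0<b'<b$. Part (a) with $s=\lceil(u+\log T)^{1/b'}\rceil$ gives
$$\Gamma_T(u)\le C\big(u\sqrt T+u^{2+1/b'}\big). \tag{A.4}$$
Together with $\Gamma_T(u)\le2T$, this yields $\Gamma_T(u)\le Cu^{1+1/(2b')}\sqrt T$.

*Part (b), $b\le1/8$.* Fix $0<b'<b$ and $0<\eta<1$. It suffices to prove $\Gamma_T(u)\le Cu^{1/(2b')+\eta}\sqrt T$. By (A.4) and monotonicity, we may assume that $u$ is a large power of two. Let $S$ be the least power of two that is at least $u^{1/b'}$.

If $T\le u^\eta S$, the bound $2T$ suffices. If $T\ge u^4S$, then (A.4) suffices. Otherwise, we at most double the sample so that $T=NS$, where $N$ is a power of two and $u^\eta\le N\le u^4$. We show that
$$\Gamma_T(u)/T\le CN^{-1/2}. \tag{A.5}$$

*Step 1: block lengths.* Let $L\ge1$ be the least integer with $N^{2^L}\ge u^2N$. It is bounded in terms of $\eta$. Put $n_j=N^{2^{L-j}}$ for $1\le j\le L$, and $n_0=u^2N$. Define lengths by $s_L=S$ and $s_{j+1}=n_js_j$ for $0\le j\le L$, so that $s_{L+1}=T$.

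For $1\le j\le L$, we have $S/s_j=n_j^2/N^2$ and $n_{j-1}\le n_j^2$. Hence
$$S/s_{j-1}\le n_j^4/N^2. \tag{A.6}$$
Also, $S/s_0\le u^8$. If $L=1$, this ratio is $u^2N$. If $L\ge2$, minimality gives $n_1<u^2N$ and $N<u^2$, so the ratio is less than $u^6N$. Since $b'<1/8$, all the $s_j$ are integers that exceed a fixed positive power of $u$.

Put $\lambda_j=s_{j-1}^{b'}$ for $1\le j\le L+1$. Each $\lambda_j$, and each ratio $\lambda_{j+1}/\lambda_j$, is at least a fixed positive power of $u$. Moreover, $\lambda_j\le2u$, and $T$ is at most a fixed power of $u$. By (A.6) and $2b'\le1/4$,
$$\frac{u^2}{\lambda_j^2n_j}\le\frac{(S/s_{j-1})^{1/4}}{n_j}\le N^{-1/2}\qquad(1\le j\le L). \tag{A.7}$$

*Step 2: measures of predictability.* Divide the sample into nested blocks, those of level $j$ having length $s_j$. A block $I$ of level $j+1$ has $n_j$ children $B$. Now let $E_B$ condition only on the earlier children of the same parent that have the same parity as $B$. Define
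$$U_B=s_0^{-1}\sum_{t\in B}Y_t\quad\text{at level }0,\qquad U_I=n_j^{-1}\sum_{B\subset I}(E_BU_B-EU_B)^2\quad\text{at level }j+1.$$
Each $U_I$ depends only on the observations in $I$. Since $L$ is bounded, all these functions lie in one fixed set $\mathcal E(R)$. Let $\kappa=\kappa(R)$. For a block $B$ of level $j\ge1$, we have $U_B\ge0$. By Lemma A-2(a) and $b'<b$, for large $u$ and every $\zeta$,
$$EU_B(\zeta)\le C\alpha(s_{j-1})\le\tfrac12e^{-(\kappa+2)\lambda_j}. \tag{A.8}$$

Using independent auxiliary rv's, set $\zeta_0=\xi+g_0$ and $\zeta_j=\zeta_{j-1}+\vartheta_j\sqrt{\lambda_j}\,g_j$. Let $p_j(\xi)$ be the average, over blocks $I$ of level $j$, of $P_*(U_I(\zeta_{j-1})>e^{-\lambda_j})$. Put $\pi_j=E\sup_{\|\xi\|\le u}p_j(\xi)$.

*Step 3: the bottom level.* Within a block $I$ of level 1, split each $U_B$ into $U_B-E_BU_B$ and $E_BU_B$. For each parity, the sum $M$ of the first parts is a martingale with bounded increments. So $E\exp(qM(\zeta)-Cq^2n_0)\le1$ for all real $q$. Apply Lemma A-2(b) with $q=\pm u/\sqrt{n_0}$. The first parts then contribute at most $Cu/\sqrt{n_0}=CN^{-1/2}$ to $\Gamma_T(u)/T$.

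The average of the second parts has absolute value at most $U_I^{1/2}$, which is at most $e^{-\lambda_1/2}+4\cdot1(U_I>e^{-\lambda_1})$. Thus
$$\Gamma_T(u)/T\le CN^{-1/2}+4\pi_1. \tag{A.9}$$

*Step 4: passing up one level.* Let $1\le j\le L$, and let $B$ be a block of level $j$ with parent $I$. Define the events
$$A_B(\zeta)=\{U_B(\zeta)>e^{-\kappa\lambda_j}\},\qquad G_B(\zeta)=\{E_BU_B(\zeta)\le e^{-(\kappa+2)\lambda_j}\}.$$
Apply Lemma A-2(c) given the data and $\zeta_{j-1}$. It shows that $p_j(\xi)$ is at most twice the average of $P_*(A_B(\zeta_j))$.

If $G_B(\zeta)$ fails, then (A.8) gives, for large $u$,
$$U_I(\zeta)\ge(4T)^{-1}e^{-2(\kappa+2)\lambda_j}>e^{-\lambda_{j+1}}.$$
These cases contribute at most $p_{j+1}(\xi)$ to the average.

For the remaining cases, Markov's inequality gives $E_B1(A_B(\zeta)\cap G_B(\zeta))\le e^{-2\lambda_j}$. Let $Q(\zeta)$ count the children of $I$, of one parity, for which both events hold. Successive conditioning gives
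$$Ee^{\lambda_jQ(\zeta)}\le(1+e^{-\lambda_j})^T\le2.$$
By Lemma A-2(b) and $\lambda_j\le2u$, we get $E\sup_\xi E_*Q(\zeta_j)\le Cu^2/\lambda_j^2$. Divide by $n_j$, average over the parents, and use (A.7). The result is
$$\pi_j\le CN^{-1/2}+2\pi_{j+1}. \tag{A.10}$$

*Step 5: the top level.* The vector $\zeta_L-\xi$ does not depend on $\xi$. Condition on it and apply Lemma A-2(a) to each child of the whole sample. With Markov's inequality, this gives
$$\pi_{L+1}\le Ce^{\lambda_{L+1}+2Ru}\alpha(S)\le C\exp(Cu-cu^{b/b'})\le CN^{-1/2}.$$
Since $L$ is bounded, (A.9) and (A.10) now prove (A.5). ∎

**PROOF OF LEMMA A-2:** (a) Bounded Hilbert-valued rv's $U,V$ with mixing number $\alpha$ satisfy
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty$$
with an absolute constant (Dehling and Philipp (1982, Lemma 2.2)). Take $V_k=\nabla^kf(\zeta)$, with the Euclidean norm, and $U_k=E(V_k\mid\mathcal F)-EV_k$. This gives $E\|U_k\|^2\le C\alpha R^{2k+2}$. By Taylor expansion, the supremum to be squared is at most $\sum_ku^k\|U_k\|/k!$. Minkowski's inequality finishes the proof.

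(b) Let $Q_\xi$ be the law of $\xi+\zeta_*$. By convexity, its Kullback–Leibler divergence from $Q_0$ is at most $\|\xi\|^2/(2\lambda)$. The variational formula for this divergence gives, simultaneously for all $\|\xi\|\le u$,
$$\int H^+dQ_\xi\le u^2/(2\lambda)+\log\int e^{H^+}dQ_0.$$
Take expectations and use Jensen's inequality.

(c) Let $Z$ be the point at which a planar Brownian motion, started at zero and independent of $g$, leaves $\{|z|<3\}\setminus[1,2]$. Put $p_0=P_*(Z\in[1,2])>0$. Let $\vartheta$ have the law of $Z$ given that event. For each $g$, the function $z\mapsto\log|f(\zeta+z\sqrt\lambda g)|$ is subharmonic. Hence
$$-\lambda\le E_*\log|f(\zeta+Z\sqrt\lambda g)|.$$
Let $e$ be a unit vector. For $|z|=3$, Taylor expansion and Hölder's inequality give
$$E_*|f(\zeta+z\sqrt\lambda g)|\le R\,E_*\exp(3R\sqrt\lambda\,|e'g|)\le2R\exp(9R^2\lambda/2).$$
By Jensen's inequality, the outer circle contributes at most $C\lambda$ to the preceding expectation, where $C$ depends only on $R$. Therefore
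$$E_*\log\big(R/|f(\zeta+\vartheta\sqrt\lambda g)|\big)\le C\lambda/p_0.$$
The rv on the left is nonnegative, so Markov's inequality applies. ∎

**PROOF OF THEOREM 5:** By (2.1), $m(w,\tau)=\langle\xi(\tau),x(w)\rangle$ in $\ell^2$. Here $x(w)$ is a constant multiple of $(\sqrt{v_j}h_j(w))_j$ with norm at most one, and $\xi(\tau)$ is bounded. Finite truncations of this inner product converge uniformly. Since Theorem 4 is dimension-free, it applies to $X_t=x(W_t)$. The range of $m$ is bounded, so for the positive statements we may assume that $\phi$ has compact support.

(a) Let $\gamma(b)<\gamma<r$. The Littlewood–Paley decomposition gives $\phi=\sum_{j\ge0}\phi_j$, where $\phi_j$ has spectrum in $[-2^j,2^j]$ and $\sup|\phi_j|\le C2^{-jr}$. By Bernstein's inequality, all derivatives of $y\mapsto\phi_j(2^{-j}y)$ obey the same bound. Theorem 4(b) yields
$$\sup_TE\sup_\tau|\nu_T^{\phi_j}(\tau)|\le C2^{-j(r-\gamma)}.$$
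These bounds are summable. Each finite sum of the $\phi_j$ is entire, and so is covered by Theorem 1. Hence $\phi$ operates.

If $r<1/(2b)$, choose a noninteger $r'\in(r,1/(2b))$ and put $\phi(y)=\sum_{j\ge0}2^{-jr'}\cos(2^jy)$. This function lies in $C^{r'}\subset C^r$. For $\chi\in C_c^\infty$ with $\hat\chi(0)=1$, the rapid decay of $\hat\chi$ gives $2^{jr'}\widehat{\chi\phi}(2^j)\to1/2$. Theorem 3(c) shows that $\phi$ does not operate.

(b) Sufficiency follows from (a). If $\phi$ is not infinitely differentiable, then $\widehat{\chi\phi}$ fails to decrease rapidly for some real $\chi\in C_c^\infty$. The condition of Theorem 3(c) then holds for some $r$ and every $b\in(0,1)$ with $b<1/(2r)$.

(c) Convolution with a rescaled band-limited kernel approximates $\phi$ uniformly within $C/u$. The approximant is bounded uniformly in $u$ and has spectrum in $[-u,u]$. Apply Theorem 4(a) with $s=\lceil\sqrt T\rceil$ to obtain
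$$T^{-1/2}E\sup_\tau|\nu_T^\phi(\tau)|\le C\big(u^{-1}+u^2T^{-1/2}+e^{Cu}T^{-1/4}\big).$$
Take $u=c\log T$ with $c$ small. ∎

## REFERENCES

Andrews, D. W. K. (1990): "Asymptotics for Semiparametric Econometric Models: II. Stochastic Equicontinuity and Nonparametric Kernel Estimation," Cowles Foundation, Yale University.

Andrews, D. W. K. (1991): "An Empirical Process Central Limit Theorem for Dependent Non-identically Distributed Random Variables," *Journal of Multivariate Analysis*, 38, 187–203.

Andrews, D. W. K. and D. Pollard (1994): "An Introduction to Functional Central Limit Theorems for Dependent Stochastic Processes," *International Statistical Review*, 62, 119–132.

Ben Hariz, S. (2005): "Uniform CLT for Empirical Process," *Stochastic Processes and Their Applications*, 115, 339–358.

Brouwer, A. E., A. M. Cohen, and A. Neumaier (1989): *Distance-Regular Graphs*. Springer.

Catoni, O. and I. Giulini (2017): "Dimension-free PAC-Bayesian Bounds for Matrices, Vectors, and Linear Least Squares Regression," arXiv:1712.02747.

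Dehling, H. and W. Philipp (1982): "Almost Sure Invariance Principles for Weakly Dependent Vector-valued Random Variables," *Annals of Probability*, 10, 689–701.

Doukhan, P., P. Massart, and E. Rio (1995): "Invariance Principles for Absolutely Regular Empirical Processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31, 393–427.

"The Empirical Process of Strongly Mixing Data" (2026), arXiv:2612.26461.

Hansen, B. E. (1996): "Stochastic Equicontinuity for Unbounded Dependent Heterogeneous Arrays," *Econometric Theory*, 12, 347–359.

Helson, H., J.-P. Kahane, Y. Katznelson, and W. Rudin (1959): "The Functions Which Operate on Fourier Transforms," *Acta Mathematica*, 102, 135–157.

Nachtergaele, B. (1996): "The Spectral Gap for Some Spin Chains with Discrete Symmetry Breaking," *Communications in Mathematical Physics*, 175, 565–606.

Rio, E. (2017): *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

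Shalev-Shwartz, S., O. Shamir, and K. Sridharan (2011): "Learning Kernel-based Halfspaces with the 0-1 Loss," *SIAM Journal on Computing*, 40, 1623–1646.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

Witsenhausen, H. S. (1975): "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28, 100–113.
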